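# How many atout tickets does privacy need? Sharp bounds for dense sigmoid and tanh networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Selective encryption; Gradient inversion; Identifiability; Lower bounds

## Abstract

The Atout Ticket Protocol (ATP) and other selective protection schemes hide a few entries of a federated update and send the rest in the clear. We ask how many entries must be hidden before the clear ones stop determining the client's data. We consider fully connected binary classifiers with sigmoid or tanh activations, one exact gradient of a batch of $B$ inputs in $\mathbb R^d$, and almost all weights and inputs. First, if every hidden layer has at least $\max(2d+2,2B)$ neurons, the largest number of entries that can stay in the clear is $d^2/4+O(Bd)$, whatever the depth and width. Every larger set determines all inputs and labels, even if it is chosen after seeing the data. Second, if the first hidden layer has $n\le d/2$ neurons, the number of entries that must be hidden is $n^2+O(Bn)$. Explicit masks attain both leading terms. Finally, for $L\ge2$ hidden layers of equal width and $B=o(d)$, the number to be hidden jumps from about $d^2$ to about $(L-\frac14)d^2$ as the width crosses $d$. The results concern uniqueness. They do not give an efficient or noise-stable attack.

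## 1. Introduction

In Federated Learning (FL), clients keep their data and send model updates to a server. These updates can reveal the data [2,3], and encrypting them in full is expensive. Bouayad et al. [1] therefore propose to protect only a small set of sensitive parameters, called atout tickets. In their Atout Ticket Protocol (ATP), the server receives the local model with the tickets replaced by noise, and a trusted entity handles the true values. Selective homomorphic encryption follows the same principle [4,5].

The evidence for such schemes is mainly that particular attacks fail against particular selection rules. This leaves three questions. **(RQ1)** Can a well-chosen small set of tickets prevent the remaining entries from determining the data? **(RQ2)** How many tickets does the best selection rule need? **(RQ3)** Does it help to conceal the positions of the tickets, or to train for several local steps?

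We study these questions for dense sigmoid and tanh classifiers, with generic weights and inputs and exactly observed updates.

### 1.1. Degrading a model vs. hiding a batch

The Atout Ticket Learning (ATL) problem of [1] asks for the sparsest mask that changes the loss by a given amount. Its optimum can be tiny: an unrestricted change to the output bias alone raises the cross-entropy loss arbitrarily.

Hiding a batch requires more. The clear entries must also be consistent with some other batch. We show that a gradient behaves like a word of an error-correcting code with large minimum distance, so this is impossible unless many entries are hidden.

### 1.2. Paper contributions

In the setting above, we obtain the following results.

- **Wide networks.** When all hidden widths are at least $\max(2d+2,2B)$, all but $d^2/4+O(Bd)$ parameters must be tickets (Theorem 1). Counting unknowns would suggest $Bd$ clear entries, which is the wrong order when $B=o(d)$.
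- **Narrow networks.** When the first hidden width is $n\le d/2$, the optimum is $n^2+O(Bn)$ tickets, whatever the later layers (Theorem 2).
- **A transition.** For deep networks of constant width and $B=o(d)$, the optimum jumps when the width crosses $d$ (Corollary 1).
- **Consequences for ATP.** Concealing the ticket positions saves at most $Bd$ tickets (Corollary 2). After several local steps, the same lower bounds hold for recovering the affine hull of the inputs, and hence the input itself when $B=1$ (Corollary 3).

To our knowledge, these are the first matching bounds that hold for every selection rule. Section 2 gives the setting and Section 3 the main results. Section 4 applies them to ATP, and Section 5 evaluates them on two architectures. Section 6 discusses related work and Section 7 concludes. The proofs are in the Appendix.

## 2. Background

### 2.1. Networks and gradients

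The network has layers $0,\dots,L+1$, with $L\ge1$. Layer $0$ consists of $d$ inputs, hidden layer $l$ has $N^l$ neurons, and layer $L+1$ is one output neuron $o$. Consecutive layers are fully connected. For an input $i$ we put $h_i=x_i$. Every other neuron computes

$$z_v=\beta_v+\sum_u\theta_{vu}h_u,\qquad h_v=\varphi(z_v).$$

In hidden layers, $\varphi$ is the logistic sigmoid or $\tanh$. At the output it is the logistic sigmoid. Thus $s_v=\varphi'(z_v)$ equals $h_v(1-h_v)$ or $1-h_v^2$. The vector $\theta\in\mathbb R^P$ collects all weights and biases.

Let $g(x,y)$ be the gradient in $\theta$ of the cross-entropy loss on a sample with label $y\in\{0,1\}$. Backpropagation gives

$$g_{\theta_{vu}}=\delta_vh_u,\qquad g_{\beta_v}=\delta_v,\qquad \delta_o=h_o-y,\qquad \delta_u=s_u\sum_v\theta_{vu}\delta_v. \tag{1}$$

A batch $Z$ consists of inputs $X=(x_1,\dots,x_B)\in(\mathbb R^d)^B$ and labels $y_1,\dots,y_B$. Its gradient is $G(\theta,Z)=\sum_b g(x_b,y_b)$. For a set $S$ of parameters, $G_S$ denotes the restriction of $G$ to $S$.

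### 2.2. Threat model

As in [1], the server is honest but curious. It knows $\theta$, $B$ and the learning rate $\eta\neq0$. The client computes $\theta-\eta G(\theta,Z)$ and hides some of its entries, the *tickets*. The other entries form the *clear set* $S$, so the server learns $G_S$. We ignore the aggregate returned by the trusted entity, which can only help the server.

"Almost every" refers to Lebesgue measure. Such statements hold with probability one whenever $(\theta,X)$ has a density.

## 3. Atout tickets for privacy

### 3.1. The problem

**Definition 1.** A set $S$ *determines* $Z$ at $\theta$ if every batch $Z'$ of size $B$ with $G_S(\theta,Z')=G_S(\theta,Z)$ is a reordering of $Z$.

**Problem 1 (Minimum number of tickets).** Find

$$t(\theta,Z)=\min\{\|G(\theta,Z')-G(\theta,Z)\|_0:\ Z'\text{ has size }B\text{ and is not a reordering of }Z\}.$$

Equivalently, $t$ is the fewest tickets for which the clear set does not determine $Z$. The tickets may depend on $\theta$ and $Z$ in any way. A lower bound on $t$ therefore applies to all six strategies of [1] and to any future strategy.

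### 3.2. Main results

**Theorem 1 (Wide networks).** *Suppose every hidden layer has at least $n$ neurons, where $n\ge\max(d+2,2B)$. Put $\rho=1-(d+1)/n$ and*

$$\tau=\frac{(d+1)^2}{4}+\Big(4+\frac2\rho\Big)B(d+1).$$

*For almost every $(\theta,X)$ and all labels:*

1. *Every set of more than $\tau$ parameters determines $Z$. Hence $t\ge P-\tau$.*
2. *$t\le P-(Bd-1)$. If $B<d$, then also $t\le P-\lfloor(d+B-1)^2/4\rfloor$.*

**Proof.** See Appendix A.5. □

If $n\ge2d+2$, then $\tau\le(d+1)^2/4+8B(d+1)$. The two bounds on $P-t$ then agree up to a constant factor for every $B$ and $d\ge2$, and asymptotically when $B=o(d)$. The next theorem shows that a width assumption near $d$ is necessary.

**Theorem 2 (Narrow networks).** *Let $N^1=n<d$. Suppose that either $n\le d/2$, or $L\ge2$ and $N^2\ge n$. For almost every $(\theta,X)$ and all labels,*

$$n^2-7Bn\le t\le n^2+n.$$

**Proof.** See Appendix A.6. □

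**Corollary 1 (Transition at width $d$).** *Fix $L\ge2$ and let all hidden layers have width $n$. Let $d\to\infty$ with $n/d\to\alpha>0$ and $B=o(d)$. For almost all weights and inputs,*

$$\frac{t}{d^2}\longrightarrow\begin{cases}\alpha^2,&\alpha<1,\\[2pt] (L-1)\alpha^2+\alpha-\tfrac14,&\alpha>1.\end{cases}$$

**Proof.** Apply Theorem 2 if $\alpha<1$. If $\alpha>1$, apply Theorem 1 with $\rho\to1-1/\alpha$ and $P/d^2\to(L-1)\alpha^2+\alpha$. □

Both lower bounds follow from one combinatorial criterion. The *endpoints* of a weight $\theta_{vu}$ are $u$ and $v$, and the endpoint of a bias $\beta_v$ is $v$. The *incoming parameters* of $v$ are $\beta_v$ and the weights $\theta_{vu}$.

**Definition 2 (Ladder).** A *ladder* consists of disjoint groups $C_1,\dots,C_d$ and sets $E_1,\dots,E_{d+1}$ of $B$ parameters each. Each group is either a single input or a set of hidden neurons. Write $C=\bigcup C_k$ and $E=\bigcup E_k$. We require:

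- **(L1)** For $k\le d$, every parameter in $E_k$ has an endpoint in $C_k$.
- **(L2)** For $k<j$, no parameter in $E_j$ has an endpoint in $C_k$.
- **(L3)** Each hidden layer $l$ has at least $1+\kappa_l$ neurons outside $C$, where $\kappa_l$ is the number of groups that meet a layer after $l$.

In particular the $E_k$ are disjoint, so $|E|=B(d+1)$.

**Proposition 1.** *Let $U$ be a set of $2B$ neurons of layer $1$. Suppose the set $E$ of a ladder contains no incoming parameter of a neuron in $U$. Then, for almost every $(\theta,X)$ and all labels, $E$ determines $Z$.*

**Proof.** See Appendices A.2 and A.3. □

A ladder makes a Jacobian block triangular in a suitable limit of the weights. A tangency argument then excludes every competing batch, including distant ones. The constant $1/4$ arises because the graph of a layered network is bipartite, and $d$ vertices of a bipartite graph span at most $d^2/4$ edges.

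## 4. Consequences for the Atout Ticket Protocol

### 4.1. Concealed positions

ATP overwrites its tickets with noise, so the server may not know which entries are genuine.

**Corollary 2.** *Suppose $k<t(\theta,Z)-Bd$ entries of $\theta-\eta G(\theta,Z)$ are replaced by noise. Suppose the noise has a joint density given $\theta$, $Z$ and the positions. Then almost surely $Z$ is, up to reordering, the unique batch of size $B$ whose update is nearest to the message in Hamming distance.*

**Proof.** See Appendix A.7. □

### 4.2. Several local steps

Suppose the client runs SGD on a fixed, known schedule of mini-batches that uses each sample of $Z$ exactly $R\geq1$ times. Write the resulting model as $\theta-\eta R\,\Delta(\eta,\theta,Z)$. Here $R\Delta$ is the sum of the gradients along the trajectory.

**Corollary 3.** *Assume the hypotheses of Theorem 1 or 2, and let $t_0$ be that theorem's lower bound on $t$. For almost every $(\eta,\theta,X)$ and all labels, the following holds. If $Z'$ has size $B$ and $\|\Delta(\eta,\theta,Z')-\Delta(\eta,\theta,Z)\|_0<t_0$, then the inputs of $Z'$ and $Z$ have the same affine hull. For $B=1$, the two inputs are equal.*

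**Proof.** See Appendix A.7. □

## 5. Numerical examples

Table 1 evaluates the theorems for inputs of CIFAR dimension, $d=3072$. For the second row we use $\rho\ge1/2$.

**Table 1.** Minimum number of tickets.

| Hidden widths | $B$ | $P$ | Bounds | Share of $P$ to hide |
|---|---|---|---|---|
| 512 | 1 | 1,573,889 | $258{,}560\le t\le262{,}656$ | more than 16% |
| 8192, 8192, 8192 | 8 | 159,416,321 | $2{,}370{,}060\le P-t\le2{,}557{,}504$ | more than 98% |

For comparison, the random strategies of [1] hide 2% of the parameters, and its uniform strategies hide one parameter per neuron. On these architectures, both budgets leave a generic batch uniquely determined. The experiments of [1] use convolutional networks, which our theorems do not cover.

## 6. Related work

### 6.1. Reconstruction from gradients

Phong et al. [6] observed that, for $B=1$, the gradient of the incoming parameters of one first-layer neuron reveals the input. This gives $t\ge N^1$ for $B=1$, the best earlier bound on $t$ that we know. Zhu and Blaschko [7] assess leakage by a layerwise rank count.

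Wang et al. [8] prove approximate recovery of batches by tensor decomposition. Liu et al. [9] extend this analysis to several defenses, including random dropout, but obtain no recovery guarantee under gradient pruning. SPEAR [10] and the peeling attack of [11] recover batches exactly from unmasked gradients of ReLU layers. The latter also draws on erasure codes, but its unknown symbols are the samples and it does not treat hidden gradient entries.

These works give algorithms, which we do not. Our results instead allow an arbitrary data-dependent mask and locate the threshold.

### 6.2. Selective protection

Bouayad et al. [1] bound the number of tickets needed to change the network's output. Jin et al. [4] select the entries to encrypt by a sensitivity score, and Gu et al. [5] compare several scores against existing attacks. Suliman et al. [12] construct distinct batches with equal gradients when the first layer is narrow. The upper bound in Theorem 2 uses the same kind of perturbation in the kernel of the first layer.

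### 6.3. Rigidity and identifiability

We borrow several ideas. Passing from a shared tangent space to global uniqueness follows Connelly's stress argument [13]. Ladders adapt the vertex additions used in rigidity and low-rank matrix completion [14,15]. The vertex order in Lemma 5 is that of Matula and Beck [16]. Lemma 4 is a finite witness argument of the kind given by Sontag [17] and Amir et al. [18]. We prove all the versions that we use.

## 7. Conclusion

For dense sigmoid and tanh classifiers with generic weights and inputs, we have determined the leading term of the number of tickets in the wide and narrow regimes of Theorems 1 and 2, for small batches. No selection rule can do better, so below these budgets any protection must come from computational difficulty or limited precision.

Our upper bounds only make the batch non-unique, and they should not be read as privacy guarantees. Efficient decoding, stability under rounding, discrete inputs, and ReLU or convolutional networks are not treated here.

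## Appendix A. Proofs of the main results

### A.1. Conventions

A nonzero real analytic function on a Euclidean space vanishes only on a null set. There are finitely many ladders, sets $U$ and label vectors. We may therefore discard all their exceptional sets at once, which is why the clear set may depend on the data.

The *weight of a path* in the network is the product of the weights along it. A path with one vertex has weight $1$.

### A.2. The Jacobian of a ladder

**Lemma 1.** *As functions of $(\theta,X)$, the parameters and the values $h_v(x_b)$, for all neurons and inputs $v$ and all $b\le B$, are algebraically independent over $\mathbb R$.*

**Proof.** Order the non-input neurons layer by layer. Suppose a nonzero polynomial $Q$ vanishes identically on these functions. Some non-input neuron must occur in $Q$. Choose $Q$ so that the last such neuron $v$ is as early as possible, and expand $Q$ in $h_v(x_1),\dots,h_v(x_B)$. By minimality, its nonzero coefficients are nonzero functions of $(\theta,X)$.

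Choose $u$ in the layer before $v$ and put $w=\theta_{vu}$. Earlier neurons do not depend on $w$, so the coefficients are polynomials in $w$. Fix all other variables so that some coefficient is a nonzero polynomial in $w$ and the numbers $m_b=h_u(x_b)$ are linearly independent over $\mathbb Q$. This excludes only a null set, since $h_u$ is a nonconstant function of the input for almost every $\theta$.

Now $h_v(x_b)$ is a nonconstant Möbius function of $e^{am_bw}$, with $a=1$ for the sigmoid and $a=2$ for $\tanh$. Substituting and clearing denominators gives a nontrivial linear relation among functions $w^je^{\mu w}$ with distinct pairs $(j,\mu)$. These functions are linearly independent, a contradiction. □

**Lemma 2.** *For every ladder there are neurons $c^1,\dots,c^{L+1}$, with $c^j$ in layer $j$, such that for all labels, all $j$ and almost every $(\theta,X)$:*

1. *The vectors $\partial_{x_i}g_E(x_b,y_b)$ and $\partial_{\beta_{c^j}}g_E(x_b,y_b)$, for $i\le d$ and $b\le B$, form a basis of $\mathbb R^E$.*
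2. *The $B$ vectors $g_E(x_b,y_b)$ are linearly independent.*

**Proof.** *Step 1: reduction to polynomials.* The chain rule gives

$$\frac{\partial h_v}{\partial x_i}=\sum_{p:\,i\to v}\mathrm{wt}(p)\prod_{w\in p,\,w\ne i}s_w,\qquad \frac{\partial h_v}{\partial\beta_c}=\sum_{p:\,c\to v}\mathrm{wt}(p)\prod_{w\in p}s_w,$$

$$\delta_u=(h_o-y)\sum_{p:\,u\to o}\mathrm{wt}(p)\prod_{w\in p,\,w\ne o}s_w,$$

where the sums run over directed paths. Consider the determinant in part 1 and the minor on the rows $E_{d+1}$ in part 2. Both are polynomials in the weights and in $B$ copies of the variables $h=(h_v)$. By Lemma 1, it suffices to show that they are nonzero polynomials. We therefore treat the $h_v$ as free variables, unrelated to the weights.

*Step 2: choice of weights.* Choose a bijection $\pi$ from $\{1,\dots,d\}$ to the inputs such that $C_k=\{\pi(k)\}$ whenever $C_k$ is an input. Call the other groups *hidden*.

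For each hidden group $C_k$, choose a *carrier path*. It starts at $\pi(k)$ and ends in the layer just before the last layer that meets $C_k$. Also choose a *spine* $c^1,\dots,c^L,c^{L+1}=o$. By (L3), all these paths can be taken disjoint from each other and from $C$.

For a parameter $\lambda>1$, set all weights to zero except the following.

- Edges of carrier paths have weight $1$.
- For a hidden group $C_k$, each $v\in C_k$ receives weight $\lambda$ from the vertex of its carrier path in the preceding layer.
- Spine edges have weight $1$, except $c^L\to o$, which has weight $\lambda$.
- Each non-spine neuron in hidden layer $l$ sends weight $\lambda^{-2l}$ to $c^{l+1}$.

A path of nonzero weight never leaves the spine after entering it. It also goes from a hidden member of $C$ only to the spine.

*Step 3: the limit $\lambda\to\infty$.* Let $v$ be a non-spine neuron in hidden layer $l<L$. The path from $v$ to $o$ that enters the spine at once has weight $\lambda^{1-2l}$. Every other path has weight at most $\lambda\cdot\lambda^{-2(l+1)}\cdot\lambda=\lambda^{-2l}$. From a spine neuron, or a neuron in layer $L$, there is only one path of nonzero weight to $o$.

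Hence, after division by a power of $\lambda$, each polynomial $g_e$ converges coefficientwise to $(h_o-y)q_e$. For $e=\theta_{vu}$,

$$q_e=h_u\,s_v\prod_{m=l+1}^{L}s_{c^m}\quad(v\text{ in hidden layer }l),\qquad q_e=h_u\quad(v=o).$$

For $e=\beta_v$, omit the factor $h_u$.

The derivatives also converge, as derivations of the polynomial ring in $h$.

- If $C_k$ is an input, no nonzero weight leaves it. So $\partial_{x_{\pi(k)}}$ acts as $D_k=\partial/\partial h_{\pi(k)}$.
- If $C_k$ is hidden, the paths of nonzero weight from $\pi(k)$ to $C_k$ have weight $\lambda$. All other paths from $\pi(k)$ have weight at most $1$. So $\lambda^{-1}\partial_{x_{\pi(k)}}$ tends to
$$D_k=\sum_{v\in C_k}A_v\,s_v\,\frac{\partial}{\partial h_v},$$
where $A_v$ is the product of the $s_w$ over the hidden carrier vertices in layers before $v$.
- For $j\le L$, the heaviest path from $c^j$ ends at $o$. So $\lambda^{-1}\partial_{\beta_{c^j}}$ tends to $D_{d+1}=A\,\partial/\partial h_o$, where $A=\prod_{m=j}^{L+1}s_{c^m}$. For $j=L+1$ this holds without rescaling.

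After rescaling rows and columns, the matrix of part 1 therefore tends to the matrix whose entry in row $e$ and column $(k,b)$ is $D_k[(h_o-y_b)q_e]$, evaluated on the $b$-th copy of $h$.

*Step 4: the limit is nonsingular.* The polynomial $q_e$ involves only endpoints of $e$ and hidden spine neurons. By (L2), the block with rows $E_{k'}$ and columns $(k,\cdot)$ vanishes for $k<k'$. It remains to check the diagonal blocks.

If $f_1,\dots,f_B$ are linearly independent polynomials, then $\det[f_a(h^{(b)})]_{a,b}$ is a nonzero polynomial in $B$ independent copies of $h$. So we only need linear independence within each block.

In any monomial order, the leading monomial of $q_{\theta_{vu}}$ is $h_uh_v^2\prod_m h_{c^m}^2$ for hidden $v$, and $h_u$ for $v=o$. For biases, $h_u$ is omitted. These monomials are distinct. Indeed, $u$ is the variable with exponent $1$, and $v$ is the earliest variable with exponent $2$, or $o$ if there is none. Thus the $q_e$ are linearly independent. This settles the last block, whose entries are $Aq_e$. It also settles part 2, whose limiting entries are $(h_o-y_b)q_e$.

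For $k\le d$, the entries of the block are $(h_o-y_b)D_kq_e$. Let $F$ be a nontrivial linear combination of the $q_e$ with $e\in E_k$. Its leading monomial is that of some $q_e$, so by (L1) it depends on a variable of $C_k$. We show that $D_kF\ne0$. This is immediate if $C_k$ is an input.

Suppose $C_k$ is hidden and $D_kF=0$. Work on the open box where each variable lies in the range of its activation. There $F$ is constant along the flow of $D_k$. The coefficients $A_v$ are positive and constant along this flow, so it drives every $h_v$ with $v\in C_k$ to $1$ and fixes the other variables. Hence $F$ is unchanged when the variables of $C_k$ are set to $1$. This contradicts its dependence on them. □

### A.3. Proof of Proposition 1

**Lemma 3.** *Let $\Phi,\Phi':\mathbb R^m\to\mathbb R^M$ be analytic maps, with $M>m$, each an immersion almost everywhere. For almost every $p$, every $p'$ with $\Phi'(p')=\Phi(p)$ satisfies $\operatorname{im}D\Phi'(p')=\operatorname{im}D\Phi(p)$.*

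**Proof.** The non-immersion points of $\Phi'$ form a null set, so their image has zero $m$-dimensional Hausdorff measure. Since $\Phi$ is bi-Lipschitz near each of its immersion points, almost no $p$ is mapped into this image.

Cover the immersion points of $\Phi'$ by countably many open sets, each mapped by $\Phi'$ into the zero set of a locally defined submersion $F$ with values in $\mathbb R^{M-m}$. The zeros of $F\circ\Phi$ at which its derivative is nonzero lie in countably many hypersurfaces. So for almost every $p$, a coincidence $\Phi(p)=\Phi'(p')$ implies

$$\operatorname{im}D\Phi(p)\subseteq\ker DF=\operatorname{im}D\Phi'(p').$$

Both images have dimension $m$. □

**Lemma 4.** *Let $|U|=2B$ and $\psi(x)=(h_u(x))_{u\in U}$, with $U$ in layer $1$. For almost every $(\theta,X)$, the vectors $\psi(x_1),\dots,\psi(x_B)$ are linearly independent. Moreover, their span contains $\psi(x)$ for no point $x$ of the affine hull of $X$ other than $x_1,\dots,x_B$.*

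**Proof.** Fix distinct $x_1,\dots,x_B$. Let $\mathcal T$ be the set of pairs $p=(a,\gamma)$ such that $\sum_ba_b=1$, the point $x_0=\sum_ba_bx_b$ differs from $x_1,\dots,x_B$, and $\gamma$ is a unit vector in $\mathbb R^{B+1}$. This is an analytic manifold of dimension $2B-1$, possibly empty. Put

$$F(p;w,\beta)=\sum_{b=0}^B\gamma_b\,\varphi(w\cdot x_b+\beta).$$

For each $p$, this function of $(w,\beta)$ is not identically zero. To see this, choose $w$ so that the numbers $w\cdot x_b$ are distinct. As functions of complex $\beta$, the summands then have their poles on different vertical lines.

At any zero of $F$, some partial derivative of $F$ in $(w,\beta)$, possibly of order zero, therefore vanishes and has nonzero gradient in $(w,\beta)$. Apply this separately to each $u\in U$. The solutions of

$$F(p;w_u,\beta_u)=0\qquad(u\in U)$$

then lie in countably many submanifolds of codimension $2B$ in $\mathcal T\times\mathbb R^{2B(d+1)}$. Since $\dim\mathcal T<2B$, their projection to $\mathbb R^{2B(d+1)}$ is null.

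The same argument without $x_0$ proves the independence of the $\psi(x_b)$. The exceptional sets in $(\theta,X)$ are $\sigma$-compact, so Fubini's theorem finishes the proof. □

**Proof of Proposition 1.** Fix label vectors $y,y'$. Let $\Phi(\theta,X)=(\theta,G_E(\theta,X,y))$, and define $\Phi'$ with $y'$ in place of $y$. By Lemma 2, both maps are immersions almost everywhere.

Take $(\theta,X)$ outside the exceptional sets of Lemmas 2–4, and such that the affine hull of $X$ has dimension $\min(B-1,d)$. Suppose $G_E(\theta,Z')=G_E(\theta,Z)$, where $Z'=(X',y')$.

Fix $j\in\{1,2\}$ and $a\le B$, and put $v=c^j$. By Lemma 2, there is $\omega\in\mathbb R^E$ with

$$\omega^{\top}\partial_XG_E(\theta,Z)=0,\qquad \omega^{\top}\partial_{\beta_v}g_E(x_b,y_b)=\mathbf 1_{b=a}. \tag{2}$$

The covector $(-\omega^{\top}\partial_\theta G_E(\theta,Z),\ \omega^\top)$ annihilates $\operatorname{im}D\Phi$. By Lemma 3 it also annihilates $\operatorname{im}D\Phi'$. Hence

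$$\omega^{\top}\partial_\theta G_E(\theta,Z)=\omega^{\top}\partial_\theta G_E(\theta,Z'). \tag{3}$$

Let $\partial_\omega$ be the derivative in $\theta$ along $\omega$, extended by zero outside $E$. The symmetry of the Hessian of the loss and (1) give

$$\omega^{\top}\partial_{\theta_{vu}}g_E=\partial_\omega(\delta_vh_u),\qquad \omega^{\top}\partial_{\beta_v}g_E=\partial_\omega\delta_v .$$

We have $\partial_\omega h_u=0$ if $u$ is an input. The same holds for $u\in U$, because $E$ contains no incoming parameter of $u$. For these $u$, the $\theta_{vu}$ component of (3), together with (2), reads

$$h_u(x_a)=\sum_b\gamma_b\,h_u(x'_b),\qquad\text{where }\gamma_b=\partial_\omega\delta_v(x'_b,y'_b).$$

The $\beta_v$ component gives $\sum_b\gamma_b=1$.

With $j=1$, this places every $x_a$ in the affine hull of $X'$. The hull of $X$ has the largest dimension possible for $B$ points, so the two hulls coincide.

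With $j=2$, it places every $\psi(x_a)$ in the span of the $\psi(x'_b)$. The $\psi(x_a)$ are independent, so the two spans coincide and the $x'_b$ are distinct. By Lemma 4, each $x'_b$ is one of $x_1,\dots,x_B$. After reordering $Z'$, we have $X'=X$.

Finally, (1) gives

$$0=G_E(\theta,Z)-G_E(\theta,Z')=\sum_b\frac{y'_b-y_b}{h_o(x_b)-y_b}\,g_E(x_b,y_b).$$

Part 2 of Lemma 2 yields $y'=y$. □

### A.4. Finding a ladder

Order the vertices of a graph by repeatedly deleting a vertex of minimum degree. Let $r(v)$ be the degree of $v$ when it is deleted. Call $v$ *heavy* if $r(v)\ge B$, and *light* otherwise.

**Lemma 5.** *In a bipartite graph, the $i$-th heavy vertex from the end has $r(v)\le B+\lfloor(i-1)/2\rfloor$.*

**Proof.** Let $r(v)=B+j$ with $j\ge0$. Let $w$ be the first light vertex after $v$. It exists because the last vertex has $r=0$. Let $H$ consist of $v$ and the vertices between $v$ and $w$. All of them are heavy.

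Just before $v$ is deleted, all degrees are at least $B+j$. So $w$ has at least $j+1$ neighbors in $H$. Let $w'$ be the last of them. Just before $w'$ is deleted, $w$ has degree at most $B$, and hence $r(w')\le B$. So $w'$ has at least $j$ neighbors in $H$.

Adjacent vertices of a bipartite graph have no common neighbor. Therefore $i\ge|H|\ge2j+1$. □

We use the following observation in both theorems. Order some of the inputs and hidden neurons, and say that a parameter is *owned* by its earliest ordered endpoint. Suppose $C_1,\dots,C_{d+1}$ are groups, every member of $C_k$ precedes every member of $C_{k+1}$, and each group owns at least $B$ parameters. Let $E_k$ consist of $B$ parameters owned by $C_k$, and discard the group $C_{d+1}$. Then (L1) and (L2) hold.

### A.5. Proof of Theorem 1

*Part 1.* Fix $2B$ neurons $U$ in layer $1$. Let $S$ be a set of parameters that does not contain the set $E$ of any ladder satisfying Proposition 1 for this $U$. It suffices to show that $|S|\le\tau$.

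Remove from $S$ the output bias and the incoming parameters of $U$. This removes at most $2B(d+1)+1$ parameters. Form the graph on the inputs and hidden neurons whose edges are the remaining weights between them. It is bipartite by the parity of the layers. Order it as in Appendix A.4.

Every remaining parameter has an owner. An input $v$ owns $r(v)$ parameters. A hidden neuron owns at most $r(v)+2$, counting its bias and a possible weight to $o$.

There are at most $d$ heavy vertices. Otherwise, $d+1$ of them, taken as singleton groups, would give a ladder. Condition (L3) would hold because the members of $C$ in layer $l$ and the $\kappa_l$ later groups together number at most $d$. By Lemma 5, the heavy vertices own at most

$$\sum_{i=1}^d\Big(B+2+\Big\lfloor\frac{i-1}2\Big\rfloor\Big)\le(B+2)d+\frac{(d-1)^2}4$$

parameters. The light inputs own at most $(B-1)d$.

Define the *load* of a hidden neuron as the number of parameters it owns if it is light, and as zero if it is heavy. Each load is at most $B+1$. Let $\Lambda$ be the total load. In each hidden layer, reserve the $d+1$ neurons of smallest load. The unreserved neurons carry load at least $\rho\Lambda$.

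Scan the unreserved light hidden neurons in order, and close a group as soon as its load reaches $B$. Each closed group has load at most $2B$. If $d+1$ groups were closed, they would give a ladder, with (L3) ensured by the reserved neurons. So at most $d$ groups are closed, and

$$\rho\Lambda\le2Bd+B-1<2B(d+1).$$

Adding the contributions,

$$|S|\le2B(d+1)+1+(2B+1)d+\frac{(d-1)^2}4+\frac{2B(d+1)}\rho\le\tau .$$

*Part 2.* Suppose $\partial_XG_S$ has rank less than $Bd$ everywhere. Its rank is locally constant at almost every $(\theta,X)$. By the constant rank theorem, a curve of input tuples through $X$ then has the same $G_S$. Since $Z$ has only finitely many reorderings, $S$ does not determine $Z$.

This applies to any set of $Bd-1$ parameters. For $B<d$, put

$$p=\lceil(d+B-1)/2\rceil,\qquad q=\lfloor(d+B-1)/2\rfloor,$$

so that $B\le q\le p<d$. Let $S$ consist of all weights from $q$ inputs to $p$ neurons of layer $1$. By (1), $G_S$ is a $p\times q$ matrix of rank at most $B$. These matrices form a variety of dimension $B(p+q-B)=B(d-1)<Bd$. Thus $S$ does not determine $Z$, and $|S|=\lfloor(d+B-1)^2/4\rfloor$. □

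### A.6. Proof of Theorem 2

*Upper bound.* Choose $n+1$ inputs. The first weight matrix has $n$ rows, so its kernel contains a vector $\xi\ne0$ supported on these inputs. Replacing $x_1$ by $x_1+\xi$ leaves all hidden activations and all $\delta_v$ unchanged. Only the gradient entries of the $n(n+1)$ weights leaving the chosen inputs can change. The new batch is not a reordering of $Z$, since the sum of its inputs differs.

*Lower bound.* We may assume $n>7B$. Split layer $1$ into $U$ and $V$, with $|U|=2B$ and $|V|=m=n-2B$. Let $S$ be a clear set containing no ladder that satisfies Proposition 1 for this $U$. We show that there are at least $n^2-7Bn$ tickets. All groups below are inputs or members of $V$, so (L3) holds automatically.

*Case $n\le d/2$.* Consider the graph of clear weights between the $d$ inputs and $V$, ordered as in Appendix A.4. As before, it has at most $d$ heavy vertices. Also $r(v)\le m$ for every $v$: while an input remains, the minimum degree is at most $m$, and afterwards it is zero.

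By Lemma 5, the $i$-th heavy vertex from the end has

$$r(v)\le m_i:=\min\big(m,\ B+\lfloor(i-1)/2\rfloor\big).$$

The graph has $d+m$ vertices, and light vertices have $r\le B-1<m_i$. So it has at most $\sum_{i=1}^dm_i+m(B-1)$ edges. Since $d\ge2(m-B)$, the number of tickets is at least

$$\sum_{i=1}^d(m-m_i)-m(B-1)=(m-B)(m-B+1)-m(B-1)\ge(n-3B)^2-nB\ge n^2-7Bn.$$

*Case $L\ge2$ and $N^2\ge n$.* Call an input *good* if it has at least $B$ clear weights to $V$. Call a neuron of $V$ *good* if it has at least $B$ clear weights to layer $2$. Order the good inputs before the good neurons. Each good vertex then owns these weights, so there are at most $d$ good vertices.

At least $m$ of the $d+m$ vertices are therefore not good. Each has at least $m-B+1$ tickets among its outgoing weights, and these sets are disjoint. The number of tickets is at least $m(m-B+1)\ge n^2-5Bn$. □

### A.7. Proofs of Corollaries 2 and 3

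**Proof of Corollary 2.** Fix a label vector and $Bd+1$ of the overwritten positions. The values that batches can produce there form a smooth image of $\mathbb R^{Bd}$ in $\mathbb R^{Bd+1}$, which is a null set. So, almost surely, no batch matches more than $Bd$ noise values.

A batch that is not a reordering of $Z$ matches at most $P-t$ genuine entries. It therefore agrees with the message in at most $P-t+Bd<P-k$ positions. The batch $Z$ agrees with it in at least $P-k$. □

**Proof of Corollary 3.** By Appendices A.5 and A.6, the set on which the two updates agree contains the set $E$ of a ladder. Let $c=c^1$ be as in Lemma 2.

The incoming parameters of $c$ enter each gradient only through the pre-activations of $c$ on the samples. At every step, these pre-activations equal their initial values $\zeta_b=z_c(\theta,x_b)$ plus terms determined by the earlier gradients and by $X$. By induction on the steps, $\Delta$ is an analytic function of $\eta$, $X$, $\zeta\in\mathbb R^B$ and the parameters other than the incoming parameters of $c$. Consequently,

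$$\omega^{\top}\partial_{(\beta_c,\theta_{c\,\cdot})}\Delta_E=\sum_b\big(\omega^{\top}\partial_{\zeta_b}\Delta_E\big)\,(1,x_b)\qquad\text{for every }\omega\in\mathbb R^E. \tag{4}$$

Let $\partial_X$ denote the derivative at fixed $(\eta,\theta)$. At $\eta=0$ we have $\Delta=G$ and $\partial_{\zeta_b}\Delta=\partial_{\beta_c}g(x_b,y_b)$. By Lemma 2 and analyticity, the square matrix $[\partial_X\Delta_E,\ \partial_\zeta\Delta_E]$ is invertible for almost every $(\eta,\theta,X)$.

Apply Lemma 3 to the maps $(\eta,\theta,X)\mapsto(\eta,\theta,\Delta_E)$ for the two label vectors. For $a\le B$, choose $\omega$ with $\omega^{\top}\partial_X\Delta_E=0$ and $\omega^{\top}\partial_{\zeta_b}\Delta_E=\mathbf 1_{b=a}$. As in (3), the left side of (4) is the same for $Z$ and $Z'$. Hence $(1,x_a)$ lies in the span of the vectors $(1,x'_b)$.

The affine hull of $X$ is thus contained in that of $X'$. For almost every $X$ it has the largest possible dimension, so the hulls are equal. □

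## References

[1] Bouayad A, Akallouch M, El Mahdaouy A, Alami H, Berrada I. On the atout ticket learning problem for neural networks and its application in securing federated learning exchanges. J Inf Secur Appl 2024;103891.

[2] Zhu L, Liu Z, Han S. Deep leakage from gradients. In: NeurIPS; 2019.

[3] Geiping J, Bauermeister H, Dröge H, Moeller M. Inverting gradients: how easy is it to break privacy in federated learning? In: NeurIPS; 2020.

[4] Jin W, et al. FedML-HE: an efficient homomorphic-encryption-based privacy-preserving federated learning system. 2023, arXiv:2303.10837.

[5] Gu J, Yao Y, Wang S, Joe-Wong C. Evaluating selective encryption against gradient inversion attacks. 2025, arXiv:2508.04155.

[6] Phong LT, Aono Y, Hayashi T, Wang L, Moriai S. Privacy-preserving deep learning: revisited and enhanced. In: ATIS; 2017, p. 100–10.

[7] Zhu J, Blaschko M. R-GAP: recursive gradient attack on privacy. In: ICLR; 2021.

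[8] Wang Z, Lee JD, Lei Q. Reconstructing training data from model gradient, provably. In: AISTATS; 2023.

[9] Liu S, Wang Z, Chen Y, Lei Q. Data reconstruction attacks and defenses: a systematic evaluation. 2024, arXiv:2402.09478.

[10] Dimitrov DI, Baader M, Müller MN, Vechev M. SPEAR: exact gradient inversion of batches in federated learning. In: NeurIPS; 2024.

[11] Shariati S, Alambardar Meybodi M. Cascading gradient inversion via LT-code inspired peeling in federated learning. 2026, arXiv:2609.09659.

[12] Suliman M, Halimi A, Kadhe SR, Baracaldo N, Leith D. Towards a re-evaluation of data forging attacks in practice. 2024, arXiv:2411.05658.

[13] Connelly R. Generic global rigidity. Discrete Comput Geom 2005;33:549–63.

[14] Singer A, Cucuringu M. Uniqueness of low-rank matrix completion by rigidity theory. SIAM J Matrix Anal Appl 2010;31(4):1621–41.

[15] Jackson B, Jordán T, Tanigawa S. Unique low rank completability of partially filled matrices. J Combin Theory Ser B 2016;121:432–62.

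[16] Matula DW, Beck LL. Smallest-last ordering and clustering and graph coloring algorithms. J ACM 1983;30(3):417–27.

[17] Sontag ED. For differential equations with r parameters, 2r+1 experiments are enough for identification. J Nonlinear Sci 2002;12:553–83.

[18] Amir T, Gortler SJ, Avni I, Ravina R, Dym N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In: NeurIPS; 2023.
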